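# A Short Proof for Kernel-Weighted Convex Surrogate Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiong, Shao and Wang (2019) construct a classification rule for the single-index model from a kernel-weighted truncated quadratic loss. Their main theorem gives consistency, asymptotic normality, the optimal bandwidth, and the rate of the excess risk. We show that the matrix it assumes to be positive definite is always singular, so that the theorem as printed is vacuous and has a one-line proof. We then remove that assumption and prove the four conclusions in corrected form, with the same variance constant and risk rate. This takes three additional conditions, and examples show that none can be deleted. The proof uses an exact formula for the mean of the estimating function and one bound on its fluctuation. It covers every solution in the parameter space, needs no preliminary consistency argument, and differentiates neither the kernel nor the covariate density.

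*Key words and phrases:* Binary classification, estimating equation, generalized inverse, kernel weighting, single-index model.

## 1 Introduction

In binary classification, a label $Y\in\{1,-1\}$ is predicted from covariates $X=(1,X^{(2)},\dots,X^{(p)})^T$, $p>1$, with the help of independent copies $(X_i,Y_i)$, $i=1,\dots,n$. Following Xiong, Shao and Wang (2019), hereafter XSW, we consider the model

$$P(Y=1|X)=g(\beta_0^TX), \tag{1}$$

where $g$ is a distribution function, $g(0)=1/2$, and $\beta_{0p}\neq0$. The misclassification rate $R(\beta)=P(Y\beta^TX\le0)$ is smallest at the positive multiples of $\beta_0$. For known $g$, XSW show that a suitable convex loss can replace the 0-1 loss. Their main result, Theorem 2 of their paper, treats unknown $g$ through an estimating equation localized near the classification boundary.

The closest earlier method is the smoothed maximum score estimator of Horowitz (1992). The XSW equation is his score equation with an extra term that fixes the scale. The usual analysis of such estimators proves consistency, improves it to an error smaller than the bandwidth, establishes convergence of a random Hessian containing the derivative of the kernel, and applies a Taylor expansion. See Horowitz (1992) and, for related models, Volgushev (2013) and Mukherjee et al. (2020). Liu et al. (2026) obtain root-$n$ rates for unweighted surrogates, but under restrictions on the distribution of $X$ of the kind that XSW set out to avoid. The proof by XSW is in a supplement that we have not seen, and we know of no other proof of their theorem, so our comparison is with this usual analysis.

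The purpose of this paper is to replace those steps by one. In suitable coordinates, the mean of the estimating function is exactly a positive definite matrix times the estimation error, plus a small bias, over the whole parameter space. Consistency, the rate, and the limit distribution can then be read from a single equation.

The tools are not new. Monotonicity of a link is used in a similar way by Kakade et al. (2011). Rescaling a slope by the bandwidth is standard in local linear regression (Fan and Gijbels, 1996). Our fluctuation bound has the form used by Huber (1967) and Pakes and Pollard (1989), and its proof follows the envelope and dyadic shell argument of Kim and Pollard (1990). No result of XSW is used.

Section 2 deals briefly with known $g$. Section 3 states the main result and examines its conditions. Section 4 contains the proof.

## 2 Convex Surrogates

XSW call a convex function $\varphi$ valid if $\alpha_0$ uniquely minimizes

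$$C_\varphi(\alpha)=g(\alpha_0)\varphi(\alpha)+\{1-g(\alpha_0)\}\varphi(-\alpha).$$

Their Theorem 1 asserts that a decreasing valid surrogate exists. It follows at once from the known matching, or canonical, loss (Helmbold et al., 1999; Reid and Williamson, 2010).

**Theorem 1.** *Let $g$ be a continuous distribution function with $g(-\alpha)=1-g(\alpha)$ for all $\alpha$ and $g(\alpha)\ne g(\alpha_0)$ for $\alpha\ne\alpha_0$. Then $\varphi(\alpha)=\int_0^\alpha\{g(t)-1\}dt$ is a valid convex surrogate. It is nonincreasing, and strictly decreasing where $g<1$.*

*Proof.* The derivative $\varphi'=g-1$ is nondecreasing and has the required sign. By symmetry, $C_\varphi'(\alpha)=g(\alpha)-g(\alpha_0)$, which has the sign of $\alpha-\alpha_0$. ∎

## 3 Semiparametric Models

### 3.1 Method and theory

Now let $g$ be unknown, with $g'(0)>0$, and put $b=g'(0)\beta_0$. Let the non-constant part of $X$ have a continuous density $f>0$. Let $K$ be a symmetric probability density with support $[-1,1]$, and write

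$$B_K=\int u^2K(u)du,\qquad V_K=\int K^2(u)du<\infty,\qquad K_h(t)=K(t/h)/h,$$

where $h\to0$. These are assumptions of XSW, and we keep them throughout. Their estimator $\hat\beta$ solves

$$\frac1n\sum_{i=1}^n\tilde\varphi'(Y_i\beta^TX_i)Y_iX_iK_h(\beta^TX_i)=0,\qquad \tilde\varphi(\alpha)=\{\max(1/2-\alpha,0)\}^2. \tag{2}$$

Write $w=(1,x_2,\dots,x_{p-1})^T$ and $dw=dx_2\cdots dx_{p-1}$, with no integration when $p=2$. Let $(1,z^T)^T$ be the point of the hyperplane $\beta_0^Tx=0$ whose first $p-1$ coordinates are $w$, and define

$$D=\frac1{|b_p|}\int\begin{pmatrix}1&z^T\\ z&zz^T\end{pmatrix}f(z)\,dw.$$

Theorem 2 of XSW assumes a compact parameter space, a bounded third derivative of $g$, $nh\to\infty$, $nh^5=O(1)$, and positive definiteness of $D$. It concludes that:

1. $\hat\beta\to b$ in probability;
2. $(nh)^{1/2}(\hat\beta-b)\to N(0,V_KD^{-1}/4)$ in distribution if $nh^5\to0$;
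3. $h\asymp n^{-1/5}$ minimizes the asymptotic mean squared error;
4. $R(\hat\beta)-R(\beta_0)=O_p(n^{-4/5})$ for this $h$, if $f$ is continuously differentiable.

*Proof of the statement as printed.* By the definition of $z$, $(1,z^T)\beta_0=0$, so $D\beta_0=0$ and the hypotheses are never satisfied. ∎

This says nothing about the estimator. For a result with content, we drop the assumption on $D$ and replace $D^{-1}$ by the Moore–Penrose inverse $D^+$. We add the following conditions, where $|\cdot|$ is the Euclidean norm.

**(C1)** $nh^3\to\infty$.

**(C2)** $K$ has bounded variation.

**(C3)** $\int|w|^3\sup_{x_p}f(x_2,\dots,x_p)\,dw<\infty$.

These hold, for instance, for $h\asymp n^{-1/5}$, any bounded unimodal kernel, and any finite mixture of nondegenerate normal densities.

In accordance with the assumption $\beta_{0p}\ne0$, the parameter space $\Theta$ is a compact subset of $\{\beta:\beta_p\ne0\}$ containing $b$. Some exclusion is unavoidable, since $e_1=(1,0,\dots,0)^T$ solves (2) for every sample when $h<1$. Let $\Pi$ be the orthogonal projection onto $b^\perp$, and put

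$$\nu=\frac{B_K\,g''(0)}{2g'(0)^2},\qquad \sigma^2=\frac{\int u^2K^2(u)du}{4B_K^2D_{11}}>0.$$

**Theorem 2.** *Assume that $g$ is twice continuously differentiable and that (C1)–(C3) hold. Let $\hat\beta$ be any estimator that lies in $\Theta$ and solves (2) with probability tending to one. Then the following hold.*

*(i) $\hat\beta\to b$ in probability.*

*(ii) If $nh^5\to0$, then, in distribution,*

$$(nh)^{1/2}\Pi(\hat\beta-b)\to N(0,V_KD^+/4),\qquad (nh^3)^{1/2}(\hat\beta-b)\to N(0,\sigma^2bb^T).$$

*(iii) There are random vectors $N_n\to N(0,V_KD^+/4)$ in distribution such that*

$$\Pi(\hat\beta-b)=h^2\nu\Pi e_1+(nh)^{-1/2}N_n+o_p(h^2).$$

*The asymptotic mean squared error is thus $h^4\nu^2|\Pi e_1|^2+V_K\operatorname{tr}(D^+)/(4nh)$. When $g''(0)\ne0$, it is minimized by $h\asymp n^{-1/5}$.*

*(iv) $R(\hat\beta)-R(\beta_0)=O_p\{h^4+(nh)^{-1}\}$, which is $O_p(n^{-4/5})$ when $h\asymp n^{-1/5}$.*

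*Such an estimator exists if $K$ is continuous and $b$ is interior to $\Theta$.*

The second limit in (ii) shows that the projection is needed: the length of $b$, which does not affect classification, is estimated more slowly than its direction. The proviso in (iii) is needed because the bias of order $h^2$ vanishes when $g''(0)=0$. We do not require a third derivative of $g$, a derivative of $f$, or $nh^5=O(1)$.

### 3.2 The role of the conditions

The following examples show that none of (C1)–(C3) can be deleted. We do not claim that (C2) and (C3) are the weakest possible conditions. The examples are not used in the proof of Theorem 2.

**Example 1 (Bandwidth).** Keep all conditions of Theorem 2 except (C1), and take $h=(L/n)^{1/3}$, which XSW allow. For every sufficiently large constant $L$, no sequence of solutions of (2) is consistent for $b$.

Otherwise, consistent solutions exist for some constants $L_j\to\infty$. Choose increasing $n_j\ge L_j^5$ so that, for $n\ge n_j$, the $j$th estimator solves (2) and is within $1/L_j$ of $b$ with probability at least $1-1/j$. Use the $j$th bandwidth and estimator when $n_j\le n<n_{j+1}$. Then $nh^3\to\infty$, $nh^5\to0$, and $(nh^3)^{1/2}(\hat\beta-b)\to0$ in probability. This contradicts (ii), with $\Theta$ a small ball around $b$.

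**Example 2 (Kernel).** Redefine $K$ to be zero on the Liouville numbers, a symmetric dense $G_\delta$ set of measure zero. The kernel conditions of XSW still hold. By Baire's theorem, for every sample, the vectors $\beta$ for which all $\beta^TX_i/h$ are Liouville numbers are dense in $\mathbb R^p$. Each of them solves (2).

**Example 3 (Tails).** Take $p=3$, $b=(0,0,1)^T$, $h=n^{-1/4}$, and a continuous kernel satisfying (C2). Let $\hat\beta$ be the lexicographically smallest solution in a small closed ball around $b$, or $b$ if there is none. Then (ii) gives $(nh)^{1/2}(\hat\beta_1,\hat\beta_2)^T$ the limiting covariance $V_KA(f)^{-1}/4$, where $A(f)=\int(1,x)^T(1,x)f(x,0)dx$. We construct a continuous positive density for which this fails.

Let $f_0$ be the standard bivariate normal density, $\psi$ a continuous density vanishing outside $[0,1]$, and $n_0=1$. Recursively, set

$$\tilde f_j=f_{j-1}+j^{-2}\psi(x_2-j)\chi_j(x_3),$$

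where $\chi_j:\mathbb R\to[0,1]$ is continuous, $\chi_j(0)=1$, and $\int\chi_j\le2^{-j}/n_{j-1}$. After normalization, $\tilde f_j$ satisfies (C3). Choose $n_j>n_{j-1}$ at which the law of the statistic under this density is within Prokhorov distance $1/j$ of its limit. Obtain $f_j$ from $\tilde f_j$ by lowering $\chi_j$ to a continuous nonnegative function that vanishes at $0$, removing mass at most $2^{-j}/n_j$.

The limit $f_\infty$ is continuous and positive, has finite mass $c$, and satisfies $\|f_\infty-\tilde f_j\|_1\le2^{1-j}/n_j$. Samples of size $n_j$ from the two normalized densities therefore have total variation distance tending to zero. Under $f=f_\infty/c$, the limit along $n_j$ is thus governed by

$$\lim_jA(\tilde f_j)/c=\{A(f_0)+\operatorname{diag}(0,1)\}/c,$$

whereas $A(f)=A(f_0)/c$.

## 4 Technical Details

### 4.1 Two lemmas

Let $W$ consist of the first $p-1$ coordinates of $X$, so that $|W|\ge1$. Put $\eta=\beta^TX$ and $\eta_0=b^TX$. Every $\beta$ with $\beta_p\ne0$ can be written uniquely as

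$$\beta=\frac1{1-s}\left\{b+\binom a0\right\},\qquad a\in\mathbb R^{p-1},\quad s=1-b_p/\beta_p. \tag{3}$$

Here $a$ is the error in direction and $s$ the error in scale. Both are continuous in $\beta$ and vanish at $b$. Define

$$\theta=\binom a{hs},\qquad Z=\binom W{\eta/h}.$$

By (3),

$$\eta-\eta_0=a^TW+s\eta=\theta^TZ. \tag{4}$$

If $|\eta|\le h\le1/2$, then $\tilde\varphi'(Y\eta)Y=2\eta-Y$. Also, $Z$ is an invertible linear transform of $X$. With $E_n$ denoting the sample average, (2) is therefore equivalent to

$$S_n(\beta):=E_n\{(\eta-Y/2)ZK_h(\eta)\}=0.$$

Let $q(w,t)$ be the joint density of $\eta_0$ and the non-constant part of $W$. It is continuous and positive, and $q(w,0)=f(z)/|b_p|$. By (C3), $\bar q(w)=\sup_tq(w,t)$ satisfies $\int|w|^3\bar q(w)dw<\infty$. The upper left $(p-1)\times(p-1)$ block of $D$ is $A=\int ww^Tq(w,0)dw$. Below, $C$ denotes constants that depend on neither $n$ nor $\beta$.

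**Lemma 1.** *There are $h_0>0$ and continuous functions $H$ and $m$ on $\Theta\times[0,h_0]$, with $H$ positive definite everywhere, such that*

$$ES_n(\beta)=H(\beta,h)\theta-h^2m(\beta,h),\qquad 0<h\le h_0.$$

*Moreover, $H_0:=H(b,0)=\operatorname{diag}(A,B_KD_{11})$ and $m(b,0)=\nu H_0e_1$.*

*Proof.* Put $\mu(t)=g\{t/g'(0)\}-1/2$. Then $E(Y/2|X)=\mu(\eta_0)$, $\mu(0)=0$, and $\mu'(0)=1$. Choose $h_0\le1/2$ with $\mu'>0$ on $[-h_0,h_0]$. The quotients

$$\lambda(v,t)=\frac{\mu(v)-\mu(t)}{v-t},\qquad \kappa(v)=\frac{\mu(v)-v}{v^2}$$

extend continuously to $v=t$ and $v=0$, respectively. Since $\mu$ is nondecreasing and bounded, $\lambda$ is positive and bounded on $[-h_0,h_0]\times\mathbb R$. By (4),

$$\eta-\mu(\eta_0)=\lambda(\eta,\eta_0)Z^T\theta-\eta^2\kappa(\eta).$$

Multiply by $ZK_h(\eta)$, take expectations, and substitute $\eta=hu$. With $\zeta=(w^T,u)^T$ and $t=(1-s)hu-a^Tw$, this gives the stated formula for

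$$H=|1-s|\iint\lambda(hu,t)\,\zeta\zeta^TK(u)q(w,t)\,du\,dw,$$

$$m=|1-s|\iint u^2\kappa(hu)\,\zeta K(u)q(w,t)\,du\,dw.$$

Both integrands are dominated by $C|w|^2\bar q(w)K(u)$, so $H$ and $m$ are continuous on $\Theta\times[0,h_0]$. The matrix $H$ is positive definite because $s\ne1$, $\lambda q>0$, and $v^T\zeta\ne0$ almost everywhere for each vector $v\ne0$. The values at $(b,0)$ follow from $\lambda(0,0)=1$, $B_K\kappa(0)=\nu$, and the symmetry of $K$. ∎

For the random part $\Delta_n=S_n-ES_n$, we use the textbook maximal inequality for half-spaces. For any square integrable $G=G(X,Y)$,

$$E\sup_{\mathcal H}\big|(E_n-E)(G\,1\{X\in\mathcal H\})\big|\le C_p(EG^2/n)^{1/2}, \tag{5}$$

where $\mathcal H$ ranges over the open and closed half-spaces of $\mathbb R^p$ and $C_p$ depends only on $p$. This is Theorem 2.14.1 with Theorem 2.6.7 of van der Vaart and Wellner (1996), for a VC class with envelope $|G|$.

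**Lemma 2.** *With $\rho=(nh)^{-1/2}$,*

$$E\sup_{\beta\in\Theta}\frac{|\Delta_n(\beta)-\Delta_n(b)|}{\rho+|\theta|}\le C(nh^3)^{-1/4}.$$

*Proof.* Let $M(r)$ be the supremum of the numerator over $\beta\in\Theta$ with $|\theta|\le r$. It suffices to show that

$$EM(r)\le Ch^{-1}(r/n)^{1/2}\qquad\text{for all }r>0. \tag{6}$$

Indeed, the supremum in the lemma is at most $\sum_{j\ge0}M(2^j\rho)/(2^{j-1}\rho)$, whose mean is then at most $Ch^{-1}(n\rho)^{-1/2}=C(nh^3)^{-1/4}$.

Each coordinate of $hS_n(\beta)$ is a sum of two terms $E_n\{Fk(\eta/h)\}$. Here $F$ does not depend on $\beta$, $|F|\le|W|$, and $k(u)=u^lK(u)$ with $l\in\{0,1,2\}$. By (C2), $k$ is a difference of two bounded nondecreasing functions that vanish to the left of $-1$ and are constant to the right of $1$. Integrating over their level sets writes $k$ as a signed mixture, of finite total mass, of indicators of half-lines $I=(u,\infty)$ or $[u,\infty)$ with $|u|\le1$.

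Define the strip indicators $J_t=1\{|\eta_0-t|\le3r|W|\}$. For every $t$,

$$E(FJ_t)^2\le6r\int|w|^3\bar q(w)dw\le Cr.$$

Let $|\theta|\le r$. There are two cases.

* If $r\ge h$, then $|\eta|\le h$ and (4) imply $|\eta_0|\le h+2r|W|\le3r|W|$. So $k(\eta/h)$ and $k(\eta_0/h)$ both vanish unless $J_0=1$.
* If $r<h$, then $1-s>0$. By (4), $(1-s)(\eta-hu)$ differs from $\eta_0-hu$ by $a^TW+hsu$, which is at most $2r|W|$ in absolute value. So $1_I(\eta/h)=1_I(\eta_0/h)$ unless $J_{hu}=1$.

In either case, $F\{k(\eta/h)-k(\eta_0/h)\}$ is a signed mixture of terms $FJ_t\{1_I(\eta/h)-1_I(\eta_0/h)\}$ in which $t$ and $I$ do not depend on $\beta$. Apply (5) with $G=FJ_t$ to each of the two indicators and integrate over the mixture. This proves (6). ∎

### 4.2 Proof of Theorem 2

At $\beta=b$, we have $\Delta_n(b)/\rho=n^{1/2}(E_n-E)\xi$, where $\xi=h^{-1/2}(\eta_0-Y/2)ZK(\eta_0/h)$. Lemma 1 gives $E\xi\to0$. Where the kernel is nonzero, $(\eta_0-Y/2)^2=1/4+O(h)$. Substituting $\eta_0=hu$ and using dominated convergence gives $E|\xi|^3=O(h^{-1/2})$ and

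$$E\xi\xi^T\to\Sigma=\frac14\operatorname{diag}\left(V_KA,\ D_{11}\int u^2K^2(u)du\right).$$

Since $nh\to\infty$, Lyapunov's theorem yields $\Delta_n(b)/\rho\to N(0,\Sigma)$ in distribution.

By the two lemmas and (C1), uniformly on $\Theta$,

$$S_n(\beta)=H(\beta,h)\theta-h^2m(\beta,h)+\Delta_n(b)+o_p(1)(\rho+|\theta|). \tag{7}$$

By compactness, $m$ is bounded and the eigenvalues of $H$ are at least some $c>0$.

*Part (i).* Setting $S_n(\hat\beta)=0$ in (7) gives $\{c-o_p(1)\}|\hat\theta|\le O_p(h^2+\rho)$. Hence, by (C1),

$$\hat\theta=O_p(h^2+\rho)=o_p(h). \tag{8}$$

Thus $\hat a$ and $\hat s$ tend to zero in probability, and (i) follows from (3).

*Parts (ii) and (iii).* By (i) and the continuity of $H$ and $m$, equation (7) now reads

$$\hat\theta=h^2\nu e_1-H_0^{-1}\Delta_n(b)+o_p(h^2+\rho), \tag{9}$$

and $H_0^{-1}\Sigma H_0^{-1}=\operatorname{diag}(V_KA^{-1}/4,\sigma^2)$. From (3),

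$$\hat\beta-b=\frac1{1-\hat s}\left\{\binom{\hat a}0+\hat sb\right\}. \tag{10}$$

Applying $\Pi$ removes $\hat sb$. This gives the expansion in (iii) with covariance $V_K\Pi D^-\Pi/4$, where $D^-=\operatorname{diag}(A^{-1},0)$.

To identify this matrix, write $(1,z^T)^T=Qw$, where $Q$ has upper block $I_{p-1}$ and range $b^\perp$. Then $D=QAQ^T$, so $DD^-D=D$ and $\Pi=D^+D=DD^+$. Hence $\Pi D^-\Pi=D^+DD^+=D^+$.

Since $b_p\ne0$, we have $\Pi e_1\ne0$, and minimizing over $h$ completes (iii). If $nh^5\to0$, then $h^2=o(\rho)$, which gives the first limit in (ii). The second follows from (9) and (10), because $(nh^3)^{1/2}\hat a=O_p(h)$ and $(nh^3)^{1/2}\hat s=\hat\theta_p/\rho\to N(0,\sigma^2)$.

*Part (iv).* When $s<1$, $\eta$ has the sign of $\eta_0+a^TW$, so $\eta\eta_0<0$ forces $|\eta_0|\le|a||W|$. Since $|\mu(t)|=\lambda(0,t)|t|\le C|t|$,

$$R(\beta)-R(\beta_0)=2E\big[|\mu(\eta_0)|1\{\eta\eta_0<0\}\big]\le C|a|^2\int|w|^2\bar q(w)dw.$$

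Now apply (8).

*Existence.* If $b$ is interior to $\Theta$, then for a small fixed $\epsilon>0$, (3) maps the ball $|\theta|\le\epsilon h$ into $\Theta$. By (7), uniformly on its boundary,

$$\theta^TS_n\ge c\epsilon^2h^2-o_p(h^2),$$

which is positive with probability tending to one. If $K$ is continuous, so is $S_n$. By Brouwer's theorem, a continuous vector field pointing outward on the boundary of a ball has a zero in the ball. Take the lexicographically smallest zero. ∎

## References

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

Helmbold, D. P., Kivinen, J. and Warmuth, M. K. (1999). Relative loss bounds for single neurons. *IEEE Transactions on Neural Networks* **10**, 1291-1304.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* **60**, 505-531.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* **1**, 221-233.

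Kakade, S. M., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems* **24**.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics* **18**, 191-219.

Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.

Mukherjee, D., Banerjee, M., Mukherjee, D. and Ritov, Y. (2020). Asymptotic normality of a change plane estimator in fixed dimension with near-optimal rate. arXiv:2001.06955.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57**, 1027-1057.

Reid, M. D. and Williamson, R. C. (2010). Composite binary losses. *Journal of Machine Learning Research* **11**, 2387-2422.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

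Volgushev, S. (2013). Smoothed quantile regression processes for binary response models. arXiv:1302.5644.

Xiong, C., Shao, J. and Wang, L. (2019). Convex surrogate minimization in classification. *Statistica Sinica* **29**, 353-369.
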